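# ANTI-BLOCKING PAIRS OF (0,1)-MATRICES BY COUNTING

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Let A be a (0,1)-matrix without zero columns, and let B be an anti-blocking matrix of A. Fulkerson proved that the covering program for A has an integer optimal solution for every nonnegative integer weight vector exactly when the essential rows of B are (0,1)-vectors. He also showed that the covering program for B then has the same property.

We derive the whole theorem from the definitions, with one counting argument in each direction. The first adds up the heaviest rows of B. The second adds up optimal covers of the vectors obtained by removing one unit from a minimal weight vector. The proof uses no linear programming duality, no Farkas lemma, no extreme points, and no theorem on perfect graphs.

## 1. INTRODUCTION

Anti-blocking pairs were introduced by Fulkerson [4] as a setting for minimum covering problems. Let A be a nonnegative matrix with n columns, none of them zero, and let w be a nonnegative n-vector. The *covering program* for A is

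(1.1)  yA ≥ w, y ≥ 0, min 1·y.

A feasible y is a *cover* of w, and 1·y is its *value*. An integer cover of value k is a list of k rows of A, repetitions allowed, whose sum is at least w.

Write P(A) = {z ≥ 0 : Az ≤ 1}. A nonnegative matrix B is an *anti-blocking matrix* of A if

(1.2)  P(B) = {w ≥ 0 : w·z ≤ 1 for all z ∈ P(A)}.

We list each row of a matrix only once. A row of B is *essential* if deleting it changes P(B). By a *weight vector* we always mean a nonnegative integer n-vector. In the terminology of [4], the min-max equality *holds strongly* for A, B if (1.1) has an integer optimal solution for every weight vector w.

The main result of [4], Theorem 4.1 there, characterizes this property when A is a (0,1)-matrix and shows that it passes from A, B to B, A. It is restated below as Theorem 3.1. The shortest earlier route to the full statement that we know has four ingredients.

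1. Linear programming duality identifies the optimum of (1.1) with a maximum over the vertices of P(A).
2. Polarity relates these vertices to the essential rows of B and shows that (1.2) is symmetric in A and B [4, Sec. 2].
3. The integrality criterion of Hoffman [7] and Edmonds and Giles [3] turns integer optimal values into integer vertices.
4. A rounding argument turns integer optimal values into integer covers; see Lovász [8] and O'Shea and Sebő [9, Sec. 3].

One can also go through perfect graphs, using Chvátal's polyhedral characterization [2] and the perfect graph theorem [8], of which Gasparian [5] gave a short proof. The translation between polyhedra and graphs must then be supplied as well.

In the proof given here, ingredients 3 and 4 are each replaced by a short count (Lemmas 3.3 and 3.2), and ingredients 1 and 2 are not needed. We use (1.2) only through two inequalities, which are read off from it in Sec. 2. Both are symmetric in A and B, so reversing the pair takes no further work. Sec. 3 contains the proof, and Sec. 4 gives its graph form. Nothing from the references is assumed.

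The devices have precedents. The two inequalities are Fulkerson's, being the easy half of his Theorem 3.2. So is the plan of repeatedly removing a row of A that meets all heaviest rows of B; he finds this row from an extreme point of a face. Weighting each element by the number of maximum sets containing it comes from Lovász's work on the perfect graph theorem [8]. It is also used in the coloring algorithm of Grötschel, Lovász and Schrijver [6] (see [1, Sec. 2] for a recent account), to locate an independent set whose existence is already known from perfection. Combining covers of one-element deletions is familiar from the study of minimal imperfect graphs and matrices [5, 10], and the statement of Lemma 3.3 is known from [8]. Our contribution is to show that these devices alone prove the complete theorem.

## 2. CONSEQUENCES OF THE ANTI-BLOCKING RELATION

Suppose that A and B satisfy (1.2). For nonnegative vectors z and w put

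α(z) = max {a·z : a a row of A},  β(w) = max {b·w : b a row of B}.

A row b with b·w = β(w) is called *heaviest* for w.

Every row of A belongs to the right side of (1.2), and therefore to P(B). Thus

(2.1)  a·b ≤ 1 for all rows a of A and b of B.

If λ > α(z) and μ > β(w), then z/λ ∈ P(A) and w/μ ∈ P(B), so w·z ≤ λμ. Letting λ and μ decrease gives the *max-max inequality*

(2.2)  w·z ≤ α(z) β(w) for all w, z ≥ 0.

If y covers w, then (2.1) gives b·w ≤ b·(yA) ≤ 1·y for every row b of B. Hence

(2.3)  every cover of w by rows of A has value at least β(w).

In the same way, every cover of w by rows of B has value at least α(w).

A row b of B is essential exactly when some x ≥ 0 violates b·x ≤ 1 and satisfies the other inequalities of Bx ≤ 1. By scaling and continuity, this says that the open cone

(2.4)  {x > 0 : b is the only heaviest row for x}

is nonempty, where x > 0 means that all components are positive. A positive x lying on none of the hyperplanes b·x = b′·x, for distinct rows b and b′, has just one heaviest row, and that row is therefore essential. Such x are dense in the nonnegative orthant. By continuity,

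(2.5)  deleting all inessential rows of B leaves the function β unchanged.

## 3. THE THEOREM ON (0,1)-MATRICES

**THEOREM 3.1 (Fulkerson).** *Suppose that A is a (0,1)-matrix without zero columns and that B is an anti-blocking matrix of A. The following are equivalent.*

*(i) For every weight vector w, the covering program for A has an integer optimal solution.*

*(ii) All essential rows of B are (0,1)-vectors.*

*When they hold, the covering program for B also has an integer optimal solution for every weight vector w. The optimal values for A and B are then β(w) and α(w), respectively.*

We give the two counts first.

**LEMMA 3.2.** *Let A and B be (0,1)-matrices that satisfy (2.1), and that satisfy (2.2) for all weight vectors w and z. Then every weight vector w is covered by at most β(w) rows of A.*

*Proof.* We use induction on the integer k = β(w). If k = 0, then (2.2) with z = w gives w = 0.

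Let k ≥ 1, and let b¹, …, bᵗ be the heaviest rows of B for w. Let z equal b¹ + ⋯ + bᵗ on the support of w, and 0 elsewhere. By (2.2),

tk = w·z ≤ α(z) k,

so some row a of A has a·z ≥ t. By (2.1), each bʲ contributes at most 1 to a·z. Hence each contributes exactly 1, which means that a and bʲ have a common 1 in the support of w.

Put w′ = max(w − a, 0), taken componentwise. Then bʲ·w′ = k − 1 for every j. Every other row b already has b·w ≤ k − 1. So β(w′) = k − 1, and by induction at most k − 1 rows of A cover w′. Together with a they cover w. ∎

For the second count, let τ(w) be the optimal value of (1.1) over real y. It is attained, since covers exist and the covers of value at most a given number form a compact set.

**LEMMA 3.3.** *Let A be a (0,1)-matrix without zero columns such that τ is an integer at every weight vector. Then for every weight vector w there is a (0,1)-vector c with Ac ≤ 1 and c·w ≥ τ(w).*

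*Proof.* Let k = τ(w). We may assume k ≥ 1, since otherwise c = 0 will do. Choose a minimal weight vector u ≤ w with τ(u) = k, and put s = 1·u. Taking one row of A for each unit of u gives a cover of u, so s ≥ k.

Suppose s > k, and let eᵢ denote the i-th unit vector. Whenever uᵢ > 0, minimality and integrality give a cover yⁱ of u − eᵢ of value at most k − 1. The vector Σ uᵢyⁱ has value at most s(k − 1), and it covers

Σ uᵢ(u − eᵢ) = (s − 1)u.

Dividing by s − 1 gives τ(u) ≤ s(k − 1)/(s − 1) < k, a contradiction. Hence s = k.

Let c be the incidence vector of the support of u. Then c·w ≥ s = k. A row a with a·c ≥ 2 would cover two units of u at once, so that k − 1 rows would cover u. Therefore Ac ≤ 1. ∎

*Proof of Theorem 3.1.* Assume (i), and let b be an essential row of B. The nonempty open cone (2.4) contains a rational point, and hence an integer point, outside any finite union of hyperplanes. So there is a weight vector w such that

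(3.1)  b·w = β(w), and b·w ≠ c·w for every (0,1)-vector c ≠ b.

By (i), Lemma 3.3 applies. Let c be the vector it gives for w. Since α(c) ≤ 1, (2.2) and (2.3) yield

c·w ≤ β(w) ≤ τ(w) ≤ c·w.

Thus c·w = b·w, and (3.1) forces b = c. This proves (ii).

Now assume (ii), and let B₀ consist of the essential rows of B. By (2.5), the (0,1)-matrices A and B₀ satisfy (2.1) and (2.2). These conditions are symmetric, so Lemma 3.2 applies to the pair in both orders. Every weight vector w is therefore covered by at most β(w) rows of A, and also by at most α(w) rows of B₀, which are rows of B. By (2.3) and its counterpart for B, these integer covers have values exactly β(w) and α(w) and are optimal among all real covers. This proves (i) and the remaining assertions. ∎

## 4. TWO COMBINATORIAL EXAMPLES

Lemma 3.2 asks for (2.2) only at integer vectors. The following two applications, both discussed in [4], can therefore be obtained without first identifying an anti-blocking pair of polyhedra.

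**Example 1 (The pluperfect graph theorem).** Let the rows of A and B be the incidence vectors of the independent sets and of the cliques of a finite graph, respectively. Suppose that every weight vector w is covered by β(w) independent sets. We claim that every weight vector z is covered by α(z) cliques.

A clique and an independent set share at most one vertex, which is (2.1). If w is at most a sum of β(w) rows of A, then taking inner products with z gives w·z ≤ α(z)β(w), which is (2.2). Lemma 3.2, with A and B exchanged, proves the claim.

The perfect graph theorem assumes the covers only for (0,1)-vectors w. Passing from those to all weight vectors is Lovász's replication lemma [8], which is not needed for Theorem 3.1.

**Example 2 (Chains and antichains).** In the comparability graph of a finite partially ordered set, the cliques are the chains and the independent sets are the antichains. For a weight vector w ≠ 0, the minimal elements of the support of w form an antichain that meets every heaviest chain. Subtracting its incidence vector and repeating covers w by β(w) antichains. By Example 1, every weight vector z is covered by α(z) chains. The case z = (1, …, 1) is Dilworth's theorem.
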